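\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ham}{\mathcal H}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}

\title[A Cameron--Martin theorem for stable measures]
{A Cameron--Martin theorem for stable measures of index $\alpha\ge1$, with applications to HJB equations in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stable measures, admissible translates, equivalence and singularity, stochastic PDEs with jumps, Harnack inequality, Hamilton--Jacobi--Bellman equations}
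\subjclass[2020]{60G30, 60G52, 93E20 (primary); 35R15, 60H15 (secondary)}

\begin{document}

\begin{abstract}
We prove that an $\alpha$-stable measure on a separable Hilbert space, with $1\le\alpha<2$, is either equivalent or singular to each of its translates. Equivalence holds exactly when the Fisher information along the translation is finite, and the density then obeys dimension-free bounds. Nothing is assumed on the spectral measure. The alternative fails for every $\alpha<1$, even for symmetric measures. For arbitrary pairs of symmetric stable measures it fails for every $\alpha<2$.

For evolution equations with additive stable noise of index $\alpha\ge1$, we deduce a substitute for Girsanov's theorem at a fixed time. When $\alpha>1$ and the Ornstein--Uhlenbeck semigroup has a gradient bound of order $t^{-\gamma}$, $\gamma<1$, we use it to solve the HJB equation for unbounded controls with quadratic cost. The nonlinear drift and the running cost are bounded and Borel, and the terminal cost is bounded and uniformly continuous.
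\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider, in a real separable Hilbert space $H$, the control system
\begin{equation}\label{i1}
dX_s=(AX_s+F(X_s)+a_s)\,ds+dZ_s,\quad s\in[t,T],\qquad X_t=x.
\end{equation}
Here $A$ generates a strongly continuous semigroup, $F\colon H\to H$ is bounded, $a$ is a predictable control and $Z$ is an $\alpha$-stable noise, possibly cylindrical. The cost to be minimized is
\begin{equation}\label{i2}
J(t,x,a)=\E\bigg[\int_t^T\Big(g(X_s)+\frac12|a_s|^2\Big)ds+h(X_T)\bigg].
\end{equation}
Let $\mu_t$ be the law of $\int_0^te^{(t-s)A}dZ_s$, and let $P_t\phi(x)=\int\phi(e^{tA}x+y)\mu_t(dy)$ be the Ornstein--Uhlenbeck (OU) semigroup. For unconstrained controls, the mild form of the Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{hjb}
\begin{gathered}
u(t,x)=P_th(x)+\int_0^tP_{t-s}[\Ham(\cdot,Du(s,\cdot))](x)\,ds,\\
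\Ham(y,p)=g(y)+\langle F(y),p\rangle-\tfrac12|p|^2 .
\end{gathered}
\end{equation}

For Wiener noise, the theory of such problems (see \cite{DZ,FGS}) rests on two classical results. The Cameron--Martin theorem says that a translate of $\mu_t$ is either equivalent or singular to $\mu_t$, and that the translations of the first kind form a Hilbert space. Girsanov's theorem compares the controlled and the uncontrolled systems.

Neither tool has been available for general stable noise. Priola and Zabczyk \cite[Section 1]{PZ} name the lack of necessary and sufficient conditions for the absolute continuity of stable measures as one of the difficulties of the subject. Girsanov's theorem is false in this setting: already on the real line, the laws of the paths $(Z_s)_s$ and $(Z_s+s)_s$ are mutually singular. Bondi, Gozzi, Priola and Zabczyk \cite{BGPZ}, whose paper is our starting point, construct mild solutions of the HJB equation when $\mu_t$ is a product measure, $F$ is Lipschitz and the controls stay in a ball.

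We proceed in three steps. The first and main one concerns an arbitrary $\alpha$-stable measure $\mu$ on $H$. Let $\mu^z$ be its translate by $z$, and let $|z|_\mu^2\in[0,\infty]$ be its Fisher information along $z$, see \eqref{norm}. Theorem \ref{CM} shows that, for $\alpha\in[1,2)$,
\begin{equation}\label{i3}
\mu^z\sim\mu\quad\text{if }|z|_\mu<\infty,\qquad\qquad \mu^z\perp\mu\quad\text{if }|z|_\mu=\infty .
\end{equation}
The vectors of finite norm form a Hilbert space. The density $d\mu^z/d\mu$ has tail bounds that depend only on $\alpha$ and $|z|_\mu$, and for $\alpha>1$ it has moments of all orders. The norm is computed from the finite-dimensional marginals of $\mu$; we do not give a closed formula for it in terms of the spectral measure. Theorem \ref{counter} marks the limits of the result. For every $\alpha<1$ there is a symmetric stable measure that is neither equivalent nor singular to some of its translates. For every $\alpha<2$, the Feldman--H\'ajek alternative for two arbitrary symmetric $\alpha$-stable measures is false.

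The second step concerns the state equation, with $\alpha\ge1$. If no two transition probabilities of the OU process at time $t$ are mutually singular, then they are all equivalent and $P_t$ satisfies a uniform gradient estimate (Theorem \ref{OU}). If $X$ solves $dX_s=(AX_s+f_s)ds+dZ_s$, $X_0=x$, for a predictable integrable drift $f$, then
\begin{equation}\label{i4}
\int_0^t|e^{(t-s)A}f_s|_{\mu_{t-s}}\,ds<\infty\ \text{ a.s.}\quad\Longrightarrow\quad \Law(X_t)\ll P_t(x,\cdot).
\end{equation}
The two laws are equivalent when the integral is bounded (Theorem \ref{Gir}). For $\alpha>1$ and an integrable gradient bound, this yields a dimension-free Harnack inequality that is uniform over all drifts with a given bound (Corollary \ref{harnack}).

In the third step we assume that $\alpha>1$ and $\|DP_t\phi\|_0\le Ct^{-\gamma}\|\phi\|_0$ with $\gamma<1$, as is the case in \cite{BGPZ}. Theorem \ref{HJB} gives a unique global regular solution of \eqref{hjb} and identifies it with the value function. Here $F$ and $g$ are bounded and Borel, $h$ is bounded and uniformly continuous, and no bound is imposed on the controls.

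Translates of stable measures were studied by Zinn \cite{Zinn} and by Marques and Cambanis \cite{MC}. They bounded the set of admissible translations and determined it for special classes of measures; see also \cite{CR} on dichotomies beyond the Gaussian case. For products of symmetric stable laws, \eqref{i3} follows from Kakutani's theorem, see \cite{Shepp} and \cite[Theorem 3.4]{PZ}. The closest general results belong to the theory of differentiable measures \cite[Chapters 4 and 5]{Bog}. A stable measure that is differentiable along $z$ is infinitely differentiable along $z$, and its logarithmic derivative is square integrable. If $\alpha\ge1$, it is also analytic, hence quasi-invariant, along $z$. To our knowledge, the passage from mere non-singularity to differentiability, the quantitative bounds and the counterexamples are new. For log-concave measures that passage is due to Krugova \cite{Kru}. Our proof uses the Ornstein--Mineka coupling of random walks \cite{Lin}, Marchaud's identity for second differences, and Bobkov's method for estimating the score of a convolution \cite{Bob19}. The last estimate is integrated in the manner of the shift inequalities of \cite{Bob99}.

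For Gaussian noise, absolute continuity at a fixed time beyond the range of Girsanov's theorem was obtained in \cite{MS}. Harnack inequalities are known when the noise has a Gaussian part \cite{ORW} or contains a subordinated Brownian motion \cite{WW2}. For HJB equations with Wiener noise and locally Lipschitz Hamiltonians we refer to \cite{Goz,MR}.

\begin{remark}
Every separable Banach space has a continuous linear injection into $\ell^2$, and such a map sends Borel sets to Borel sets. Hence, for $\alpha\ge1$, the alternative between equivalence and singularity of translates holds on every separable Banach space.
\end{remark}

\section{Preliminary material}

\subsection{On stable measures in Hilbert spaces}

We write $B_b(H)$, $C_b(H)$ and $UC_b(H)$ for the bounded real functions that are Borel, continuous and uniformly continuous, and $\|\cdot\|_0$ for the supremum norm. The space $C_b^1(H)$ consists of the bounded functions with a bounded continuous Fr\'echet derivative. In $C_b^{1,1}(H)$ the derivative is also Lipschitz. The $\theta$-H\"older seminorm is $[\cdot]_\theta$.

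The total variation norm of a signed measure is $\|\nu\|=\sup\{\int\phi\,d\nu:\|\phi\|_0\le1\}$. If $m$ is a finite Borel measure, a Borel function with values in a compact interval is a limit in $L^2(m)$ of functions in $C_b^{1,1}(H)$ with values in the same interval. We use this approximation without further comment. The symbols $c_\alpha$, $C_\alpha$ denote positive constants that depend only on $\alpha$.

Let $\alpha\in(0,2)$. A Borel probability measure $\mu$ on $H$ is \emph{$\alpha$-stable} if, for independent $\xi,\xi'$ with law $\mu$ and all $a,b>0$, the law of $a\xi+b\xi'$ is a translate of the law of $(a^\alpha+b^\alpha)^{1/\alpha}\xi$. Symmetry is not required. For $z\in H$ we put $\mu^z=\mu*\delta_z$ and
\begin{equation}\label{norm}
|z|_\mu=\sup\bigg\{\int\langle D\phi,z\rangle\,d\mu\ :\ \phi\in C_b^1(H),\ \int\phi^2d\mu\le1\bigg\}.
\end{equation}
Let $H_\mu=\{z:|z|_\mu<\infty\}$. By the Riesz theorem, for $z\in H_\mu$ there is a unique $\beta_z\in L^2(\mu)$ such that
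\begin{equation}\label{ibp}
\int\langle D\phi,z\rangle\,d\mu=\int\phi\,\beta_z\,d\mu,\quad\phi\in C_b^1(H).
\end{equation}
The map $z\mapsto\beta_z$ is linear, and $\|\beta_z\|_{L^2(\mu)}=|z|_\mu$.

Let $\pi_n$ be the projection onto the first $n$ vectors of an orthonormal basis. By dominated convergence, it suffices to take functions $\phi\circ\pi_n$ in \eqref{norm}. If the images of $\mu$ under $\pi_n$ are nondegenerate, with smooth densities $p_n$, this gives
\[
|z|_\mu^2=\sup_n\int_{\{p_n>0\}}\frac{\langle Dp_n(y),\pi_nz\rangle^2}{p_n(y)}\,dy .
\]

For $p\in(0,1]$ define
\[
\Psi(p)=p\Big(\log\frac ep\Big)^{1/\alpha},\qquad
\vartheta(p)=\int_p^1\frac{dq}{\Psi(q)}=\int_1^{\log(e/p)}s^{-1/\alpha}ds,
\]
and extend both functions to $p=0$ by their limits. Then $\Psi(0)=0$, and $\vartheta(0)=\infty$ exactly when $\alpha\ge1$. For probability measures $\mu,\nu$, let $\dd(\mu,\nu)$ be the least $\Lambda\in[0,\infty]$ such that
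\[
\vartheta(\mu(B))\le\vartheta(\nu(B))+\Lambda\quad\text{and}\quad\vartheta(\nu(B))\le\vartheta(\mu(B))+\Lambda
\]
for all Borel sets $B$. Clearly $\dd$ is symmetric and satisfies the triangle inequality.

\begin{lemma}\label{close}
Let $\alpha\ge1$ and $\dd(\mu,\nu)\le\Lambda$ with $0<\Lambda<\infty$. Then $\mu\sim\nu$ and
\begin{equation}\label{tail}
\mu\Big(\frac{d\nu}{d\mu}>e^r\Big)\le e^{1-(r/\Lambda)^\alpha},\quad r>0 .
\end{equation}
If $\alpha>1$ and $\alpha'=\alpha/(\alpha-1)$, then for every $q\ge1$
\begin{equation}\label{Lq}
\int\Big(\frac{d\nu}{d\mu}\Big)^qd\mu\le\exp\big\{C_\alpha\big(q\Lambda+(q\Lambda)^{\alpha'}\big)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The measures have the same null sets because $\vartheta$ is infinite only at $0$. Let $B=\{d\nu/d\mu>e^r\}$, suppose $\mu(B)>0$, and put $L=\log(e/\mu(B))$. Since $\log(e/\nu(B))\le L-r$,
\[
\Lambda\ge\vartheta(\mu(B))-\vartheta(\nu(B))\ge\int_{L-r}^Ls^{-1/\alpha}ds\ge rL^{-1/\alpha}.
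\]
This is \eqref{tail}. With $\ell=q\Lambda$, it bounds the integral in \eqref{Lq} by $1+e\ell\int_0^\infty e^{\ell s-s^\alpha}ds$. Young's inequality $\ell s\le s^\alpha/2+C_\alpha\ell^{\alpha'}$ completes the proof.
\end{proof}

\subsection{The State Equation}

Fix a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions, and a strongly continuous semigroup $(e^{tA})$ on $H$. The noise enters only through its stochastic convolution $Z_A$.

\begin{hypothesis}\label{noise}
$Z_A$ is an $H$-valued predictable process with $Z_{A,0}=0$. For $t\le s$, the variable $Z_{A,s}-e^{(s-t)A}Z_{A,t}$ is independent of $\mathcal F_t$ and has an $\alpha$-stable law $\mu_{s-t}$. Moreover, $\mu_r\to\delta_0$ weakly as $r\to0$.
\end{hypothesis}

This covers $H$-valued stable L\'evy processes, the cylindrical noise of \cite{PZ,BGPZ} and the subordinated cylindrical Wiener noise of \cite{Bon}. No common eigenbasis of $A$ and the noise is needed.

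The hypothesis implies that $\mu_{t+r}$ is the convolution of $\mu_t$ with the image of $\mu_r$ under $e^{tA}$. Hence $t\mapsto\mu_t$ is weakly continuous, and the kernels $P_t(x,\cdot)=\mu_t*\delta_{e^{tA}x}$ form a Markov semigroup. For $\phi\in C_b(H)$, the function $P_t\phi(x)$ is continuous in $(t,x)$. The formula
\[
|z|_{\mu_t}^2=\sup_{\phi\in C_b^1(H)}\int\big(2\langle D\phi,z\rangle-\phi^2\big)\,d\mu_t
\]
shows that $|z|_{\mu_t}$ is lower semicontinuous, hence Borel, in $(t,z)$. We put
\[
\Gamma(t)=\sup_{|x|\le1}|e^{tA}x|_{\mu_t}\in[0,\infty].
\]

A \emph{drift} is an $H$-valued predictable process $f$ with locally integrable paths. The corresponding state is
\begin{equation}\label{state}
X_s^{x,f}=e^{sA}x+\int_0^se^{(s-r)A}f_r\,dr+Z_{A,s},\quad s\ge0 .
\end{equation}
A mild solution of \eqref{i1} with $t=0$ has this form, with $f=F(X)+a$.

\section{Translates of stable measures}

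\subsection{The Cameron--Martin theorem}

In this subsection $\alpha\in(0,2)$ and $\mu$ is the law of an $\alpha$-stable vector $\xi$. For a fixed $z\in H$, set
\[
d(t)=\|\mu^{tz}-\mu\|,\qquad b(z)=\sup_{t>0}\frac{d(t)}t,\qquad \kappa(z)=(\mu\wedge\mu^z)(H).
\]
Thus $\kappa(z)=0$ means that $\mu^z\perp\mu$. Let $\rho_n$ be the law of $n^{-1/\alpha}\xi$. By stability,
\begin{equation}\label{split}
\mu\text{ is a translate of }\rho_n^{*n},\qquad \|\rho_n*(\delta_{tz}-\delta_0)\|=d(n^{1/\alpha}t).
\end{equation}
Two lemmas precede the theorem. The first turns any overlap into a Lipschitz bound.

\begin{lemma}\label{overlap}
There is $\varepsilon_\alpha>0$ such that $d(t_0)\le\varepsilon_\alpha$, for some $t_0>0$, implies $b(z)\le15\,d(t_0)/t_0$. Moreover, $b(z)\le C_\alpha\kappa(z)^{-1/\alpha}$.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. The function $d$ is subadditive. It is also nondecreasing on $[0,\infty)$: for $0<a<1$ the law of $a\xi$ is a convolution factor of $\mu$, so $d(at)\le d(t)$.

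Let $m=\lceil2^{1/\alpha}\rceil$ and $\varepsilon_\alpha=1/(2m^2)$. With $\Delta=\delta_{tz}-\delta_0$ we have $2\Delta=(\delta_{2tz}-\delta_0)-\Delta*\Delta$. Convolve this identity with $\mu$ and use \eqref{split} with $n=2$. Since $d(2^{1/\alpha}t)\le m\,d(t)\le m\,d(2t)$, we get
\[
2d(t)\le d(2t)+d(2^{1/\alpha}t)^2\le d(2t)\big(1+m^2d(2t)\big).
\]
Put $d_j=d(2^{-j}t_0)$. If $d_0\le\varepsilon_\alpha$, then $d_{j+1}\le\frac34d_j$ for all $j$. Therefore
\[
2^jd_j\le d_0\prod_{i<j}(1+m^2d_i)\le d_0\,e^{4m^2d_0}\le e^2d_0 .
\]
It follows that $d(t)\le2e^2d_0\,t/t_0$, by monotonicity if $t\le t_0$ and by subadditivity and monotonicity if $t>t_0$. This proves the first claim.

Now let $\kappa=\kappa(z)>0$. The measure $\nu=\mu\wedge\mu^{-z}$ has mass $\kappa$, and both $\nu$ and $\nu*\delta_z$ are dominated by $\mu$. Hence $\nu*\sigma\le\mu$, where $\sigma=\frac12(\delta_0+\delta_z)$. Expanding the $n$-th power of $\mu=\nu*\sigma+(\mu-\nu*\sigma)$ gives
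\[
\mu^{*n}=\sum_{j=0}^n\PP(N=j)\;\sigma^{*j}*\lambda_j ,
\]
where $N$ is binomial with parameters $(n,\kappa)$ and the $\lambda_j$ are probability measures. The binomial coefficients are unimodal, so
\[
\|\sigma^{*j}*(\delta_z-\delta_0)\|=2^{1-j}\max_i\binom ji\le\frac2{\sqrt{j+1}} .
\]
Also $\E(N+1)^{-1}\le(n\kappa)^{-1}$, and $\mu^{*n}$ is a translate of the law of $n^{1/\alpha}\xi$. We conclude that
\[
d(n^{-1/\alpha})=\|\mu^{*n}*(\delta_z-\delta_0)\|\le2(n\kappa)^{-1/2}.
\]
Take $n=\lceil4/(\varepsilon_\alpha^2\kappa)\rceil$ and apply the first claim with $t_0=n^{-1/\alpha}$.
\end{proof}

The second lemma does not involve stability. It is a form of Bobkov's estimate \cite{Bob19}, from which we take the reduction to uniform densities and the use of the Brunn--Minkowski inequality.

\begin{lemma}\label{conv}
Let $\rho$ be a probability measure on $H$ with $\|\rho^{tz}-\rho\|\le bt$ for all $t>0$. If $n\ge1$ and $\phi\in C_b^1(H)$ takes values in $[0,1]$, then
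\[
\bigg|\int\langle D\phi,z\rangle\,d\rho^{*n}\bigg|\le\frac e2\,b\,\bigg(\int\phi\,d\rho^{*n}\bigg)^{1-1/n}.
\]
For $n=1$ the last factor is read as $1$.
\end{lemma}

\begin{proof}
The cases $n=1$ and $z=0$ are immediate, so let $n\ge2$ and $z\ne0$. We first prove a one-dimensional statement. Let $f_1,\dots,f_n$ be probability densities on $\R$ of finite total variation $\Var f_i$, and let $f=f_1*\dots*f_n$. For $\varphi\in C_b^1(\R)$ with values in $[0,1]$, and $p=\int\varphi f$, we claim that
\begin{equation}\label{oned}
\bigg|\int\varphi'f\bigg|\le\frac e2\Big(\prod_i\Var f_i\Big)^{1/n}p^{1-1/n}.
\end{equation}

Suppose first that $f_i$ is uniform on an interval of length $\ell_i$, so that $\Var f_i=2/\ell_i$. We may take this interval to be $[0,\ell_i]$. The distribution function of $f$ is
\[
G(x)=\Big(\prod_i\ell_i\Big)^{-1}\operatorname{vol}\Big\{s\in\prod_i[0,\ell_i]:\ \sum_is_i\le x\Big\}.
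\]
By the Brunn--Minkowski inequality, $G^{1/n}$ is concave on $[0,\infty)$. For small $x\ge0$ it equals $x\,(n!\prod\ell_i)^{-1/n}$. Its derivative is thus at most $(n!\prod\ell_i)^{-1/n}$, and $n\le e\,(n!)^{1/n}$ gives
\begin{equation}\label{BM}
f\le e\Big(\prod_i\ell_i\Big)^{-1/n}G^{1-1/n}.
\end{equation}
If $p\in\{0,1\}$, then $\varphi$ is constant on the support of $f$ and \eqref{oned} is trivial. Otherwise choose $x_p$ with $G(x_p)=p$. The density $f$ is Lipschitz and log-concave. Hence there is $c\in\R$ such that, almost everywhere, $f'-cf\ge0$ to the left of $x_p$ and $f'-cf\le0$ to its right. Then $\int(\varphi-1_{(-\infty,x_p)})(f'-cf)\le0$, that is,
\[
-\int\varphi'f=\int\varphi f'\le f(x_p).
\]
As $f$ is symmetric about the midpoint of its support, the same bound holds for $\int\varphi'f$. Now \eqref{oned} follows from \eqref{BM}.

Next suppose that the $f_i$ are step functions. Cutting the graph horizontally writes $f_i$ as a finite convex combination $\sum_j\lambda_{ij}f_{ij}$ of uniform densities, with $\sum_j\lambda_{ij}\Var f_{ij}=\Var f_i$. Expand the convolution and apply H\"older's inequality with exponents $n$ and $n/(n-1)$. This gives \eqref{oned}. Finally, a general $f_i$ is an $L^1$ limit of step densities whose variations have upper limit at most $\Var f_i$. The claim is proved.

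Write the points of $H$ as $y+sz$ with $y\perp z$, and disintegrate $\rho=\pi(dy)\rho_y(ds)$. Then $\|\rho^{tz}-\rho\|=\int\|\rho_y*\delta_t-\rho_y\|\,\pi(dy)$. By Fatou's lemma, the function
\[
v(y)=\liminf_{j\to\infty}\,j\,\|\rho_y*\delta_{1/j}-\rho_y\|
\]
satisfies $\int v\,d\pi\le b$. When $v(y)<\infty$, the distributional derivative of $\rho_y$ is a measure of norm at most $v(y)$. So $\rho_y$ has a density of variation at most $v(y)$. Apply \eqref{oned} to the densities of $\rho_{y_1},\dots,\rho_{y_n}$ and to $\varphi(s)=\phi(y_1+\dots+y_n+sz)$. Integrating against $\pi^{\otimes n}$ and using H\"older's inequality once more proves the lemma.
\end{proof}

\begin{theorem}\label{CM}
Let $\mu$ be an $\alpha$-stable measure on $H$, with $\alpha\in(0,2)$.
\begin{enumerate}[(i)]
\item $(H_\mu,|\cdot|_\mu)$ is a Hilbert space, continuously embedded in $H$. For every $z\in H$,
\begin{equation}\label{tv}
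c_\alpha\min\{1,|z|_\mu\}\le\|\mu^z-\mu\|\le|z|_\mu,\qquad(\mu\wedge\mu^z)(H)\le C_\alpha|z|_\mu^{-\alpha}.
\end{equation}
In particular, $\mu^z\perp\mu$ whenever $z\notin H_\mu$.
\item If $z\in H_\mu$ and $\phi\colon H\to[0,1]$ is Borel, then
\begin{equation}\label{key}
\bigg|\int\phi\,\beta_z\,d\mu\bigg|\le4|z|_\mu\,\Psi\bigg(\int\phi\,d\mu\bigg).
\end{equation}
Moreover, $\mu(|\beta_z|>4r|z|_\mu)\le2e^{1-r^\alpha}$ for $r>0$, and $\dd(\mu,\mu^z)\le4|z|_\mu$.
\item If $\alpha\ge1$, then $\mu^z\sim\mu$ for every $z\in H_\mu$. For $z\neq0$ the density satisfies \eqref{tail}, and also \eqref{Lq} if $\alpha>1$, with $\Lambda=4|z|_\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin by showing that
\begin{equation}\label{equiv}
b(z)\le|z|_\mu\le C_\alpha b(z),\quad z\in H .
\end{equation}
If $z\in H_\mu$ and $\phi\in C_b^1(H)$, then \eqref{ibp} gives
\[
\int\phi\,d(\mu^{tz}-\mu)=\int_0^t\!\int\phi(y+sz)\beta_z(y)\,\mu(dy)\,ds .
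\]
This proves the first inequality.

Conversely, let $b(z)<\infty$. By \eqref{split} and Lemma \ref{conv}, for $\phi\in C_b^1(H)$ with values in $[0,1]$,
\begin{equation}\label{powers}
\bigg|\int\langle D\phi,z\rangle\,d\mu\bigg|\le\frac e2\,n^{1/\alpha}\,b(z)\bigg(\int\phi\,d\mu\bigg)^{1-1/n},\quad n\ge1 .
\end{equation}
Take any $\phi\in C_b^1(H)$ with $\int\phi^2d\mu\le1$. For $j\in\mathbb Z$ let $\chi_j(s)=\int_0^s(1-|r-j|)^+dr$. Then $\phi=\sum_j\chi_j(\phi)$, and the sum is finite. The functions $\chi_0+\frac12$ and $\operatorname{sgn}(j)\chi_j$, $j\ne0$, take values in $[0,1]$. For $|j|\ge2$, $\chi_j(s)$ vanishes when $|s|\le|j|-1$, so $\int|\chi_j(\phi)|\,d\mu\le(|j|-1)^{-2}$. Applying \eqref{powers} with $n=4$ to each term, we get
\[
\bigg|\int\langle D\phi,z\rangle\,d\mu\bigg|\le\frac e2\,4^{1/\alpha}\,b(z)\Big(3+2\sum_{i\ge1}i^{-3/2}\Big).
\]
This proves \eqref{equiv}.

(i) The estimates \eqref{tv} follow from \eqref{equiv} and Lemma \ref{overlap}, whose first claim is used with $t_0=1$. Choose $r>0$ with $\mu(|y|\le r)\ge3/4$. If $|z|>2r$, then $|z|_\mu\ge\|\mu^z-\mu\|\ge1$. By homogeneity, $|z|\le2r|z|_\mu$ for all $z$. The norm $|z|_\mu=\|\beta_z\|_{L^2(\mu)}$ comes from a scalar product. A Cauchy sequence in $H_\mu$ converges in $H$, and then also in $H_\mu$, because $|\cdot|_\mu$ is lower semicontinuous on $H$.

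(ii) Let $\phi\in C_b^1(H)$ take values in $[0,1]$, with $p=\int\phi\,d\mu>0$. In \eqref{powers} take $n=\lfloor\log(e/p)\rfloor$. Then $n\ge\log(1/p)$, so $p^{-1/n}\le e$. Since $e^2/2<4$, we obtain \eqref{key}. The case $p=0$ is trivial, and the inequality extends to Borel $\phi$ by approximation. The tail bound follows by taking for $\phi$ the indicators of the sets $\{\pm\beta_z>4r|z|_\mu\}$.

If $\phi\in C_b^1(H)$ takes values in $[\varepsilon,1]$ for some $\varepsilon>0$, then $p(t)=\int\phi\,d\mu^{tz}$ satisfies $|p'|\le4|z|_\mu\Psi(p)$ by \eqref{key}. Hence $|\vartheta(p(1))-\vartheta(p(0))|\le4|z|_\mu$. Approximating indicators by such functions in $L^2(\mu+\mu^z)$ gives $\dd(\mu,\mu^z)\le4|z|_\mu$.

(iii) This follows from (ii) and Lemma \ref{close}.
\end{proof}

\begin{remark}
The orders in Theorem \ref{CM} are attained on the real line. For a symmetric stable law, $(\mu\wedge\mu^z)(\R)$ is of order $|z|^{-\alpha}$ as $|z|\to\infty$. For a nondegenerate stable law with $\alpha\ge1$ and no negative jumps, $\vartheta(\mu(-\infty,-r])$ is of order $r$ as $r\to\infty$, by the asymptotics in \cite[Section 2.5]{Zol}. So $\vartheta$ cannot be replaced by a function of larger order at $0$.
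\end{remark}

\subsection{Two counterexamples}

For $\alpha<1$, a stable law carried by a half-line violates \eqref{i3}. In finite dimensions symmetry excludes such behaviour. In infinite dimensions it does not.

\begin{theorem}\label{counter}
Let $H$ be infinite-dimensional.
\begin{enumerate}[(i)]
\item For every $\alpha\in(0,1)$ there are a symmetric $\alpha$-stable measure $\mu$ and $z\in H$ such that $\mu^z$ and $\mu$ are neither equivalent nor mutually singular.
\item For every $\alpha\in(0,2)$ there are symmetric $\alpha$-stable measures $\mu,\mu'$ such that $\mu\ll\mu'$ and $\mu'\not\ll\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $H=L^2(0,1)\oplus\R$ and $z=(0,1)$. Let $Z^1,Z^2$ be independent real symmetric $\alpha$-stable L\'evy processes on $[0,1]$, with L\'evy measure $\nu(dr)=|r|^{-1-\alpha}dr$. Let $\mu$ be the law of
\[
(Y,W)=(Z^1+Z^2,\ Z^1_1-Z^2_1).
\]
It is symmetric and $\alpha$-stable. As $\alpha<1$, each process is the absolutely convergent sum of its jumps. Let $(\Delta_j)$ be the jumps of $Y$. Then $W=\sum_j\epsilon_j\Delta_j$, where the $\epsilon_j$ are independent symmetric signs, independent of $Y$. By the exponential formula for Poisson measures,
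\[
\E\big|\E[e^{i\lambda W}\mid Y]\big|^2=\E\prod_j\cos^2(\lambda\Delta_j)=\exp\Big(-2\int\sin^2(\lambda r)\,\nu(dr)\Big)=e^{-c_\alpha|\lambda|^\alpha}.
\]
This is integrable in $\lambda$. Hence the conditional law of $W$ given $Y$ almost surely has a density $f_Y$. Consequently
\[
\|\mu^{tz}-\mu\|=\E\|f_Y(\cdot-t)-f_Y\|_{L^1(\R)}\to0\quad\text{as }t\to0,
\]
and $\mu^{tz}$ is not singular to $\mu$ for small $t$.

The essential variation $\Var y$ is a lower semicontinuous function of $y\in L^2(0,1)$, and $\Var Y=\sum_j|\Delta_j|$. So the Borel set $B=\{(y,w):|w|\le\Var y\}$ has $\mu(B)=1$. On the other hand, for $t\ne0$,
\[
\mu^{tz}(B)=\PP(|W+t|\le\Var Y)\le\PP(\Var Y\ge|t|/2)<1,
\]
because the positive stable variable $\Var Y$ has support $[0,\infty)$. Thus $tz$ has the required properties for small $t\neq0$.

(ii) Take $H=\ell^2\oplus\ell^2$. Let $G_1,G_2$ be centred Gaussian vectors in $\ell^2$ with covariance $Q=\operatorname{diag}(i^{-2})$. Let $S_1,S_2$ be positive variables with Laplace transform $\exp(-\lambda^{\alpha/2})$. All four are taken independent. Define
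\[
\mu=\Law\big(\sqrt{S_1}\,G_1,\sqrt{S_1+S_2}\,G_2\big),\qquad\mu'=\Law\big(\sqrt{S_1}\,G_1,\sqrt{S_2}\,G_2\big).
\]
With $q_i=\frac12\langle Q\xi_i,\xi_i\rangle$, their characteristic functions at $(\xi_1,\xi_2)$ are
\[
\exp\big(-(q_1+q_2)^{\alpha/2}-q_2^{\alpha/2}\big)\quad\text{and}\quad\exp\big(-q_1^{\alpha/2}-q_2^{\alpha/2}\big).
\]
So both are symmetric and $\alpha$-stable. Both are mixtures of the laws of $(\sqrt{s_1}G_1,\sqrt{s_2}G_2)$. The mixing measures are equivalent to Lebesgue measure on $\{0<s_1<s_2\}$ and on $(0,\infty)^2$, respectively. Hence $\mu\ll\mu'$.

By the law of large numbers, $\sigma(y)=\limsup_n\frac1n\sum_{i\le n}i^2y_i^2$ satisfies $\sigma(\sqrt s\,G_1)=s$ almost surely. The set $\{(y,y'):\sigma(y)>\sigma(y')\}$ therefore has measure $0$ for $\mu$ and measure $1/2$ for $\mu'$.
\end{proof}

\section{The law of the state at a fixed time}

Throughout this section Hypothesis \ref{noise} holds with $\alpha\in[1,2)$, and $t>0$ is fixed.

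\subsection{The Ornstein--Uhlenbeck semigroup}

The next theorem has the same form as the Gaussian criterion in \cite{DZ}, with $H_{\mu_t}$ in place of the range of the square root of the covariance.

\begin{theorem}\label{OU}
The following conditions are equivalent.
\begin{enumerate}[(a)]
\item No two of the measures $P_t(x,\cdot)$, $x\in H$, are mutually singular.
\item All the measures $P_t(x,\cdot)$, $x\in H$, are equivalent.
\item $P_t$ maps $B_b(H)$ into $C_b(H)$.
\item $e^{tA}H\subset H_{\mu_t}$.
\end{enumerate}
In this case $\Gamma(t)<\infty$. For $\phi\in B_b(H)$ we then have $P_t\phi\in C_b^{1,1}(H)$ and
\begin{gather}
\langle DP_t\phi(x),z\rangle=\int\phi(e^{tA}x+y)\,\beta_{e^{tA}z}(y)\,\mu_t(dy),\label{bismut}\\
\|DP_t\phi\|_0\le\Gamma(t)\|\phi\|_0,\qquad[DP_t\phi]_\theta\le4\,\Gamma(t)^{1+\theta}\|\phi\|_0,\quad\theta\in(0,1],\label{grad}
\end{gather}
where $\beta$ is defined by \eqref{ibp} for $\mu_t$. The best constant in the first estimate of \eqref{grad} is at least $c_\alpha\Gamma(t)$.
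\end{theorem}

\begin{proof}
Conditions (a), (b) and (d) are equivalent by Theorem \ref{CM}. If $e^{tA}x\notin H_{\mu_t}$, then $P_t(x/n,\cdot)\perp\mu_t$ for every $n$. So there is a $\mu_t$-null set $B$ that carries all these measures, and $P_t1_B$ is discontinuous at $0$. Thus (c) implies (d).

Assume (d). The closed graph theorem gives $\Gamma(t)<\infty$. Denote the right side of \eqref{bismut} by $I(x,z)$. It is linear in $z$ and bounded by $\Gamma(t)|z|\|\phi\|_0$. By \eqref{split} with $n=2$ and \eqref{tv},
\[
\|\mu_t*(\delta_{e^{tA}z}-\delta_0)*(\delta_{e^{tA}k}-\delta_0)\|\le4\Gamma(t)^2|z||k|,\quad z,k\in H .
\]
For $\phi\in C_b^1(H)$, formula \eqref{bismut} is just \eqref{ibp}, and the last bound yields
\begin{gather*}
|I(x+k,z)-I(x,z)|\le4\Gamma(t)^2|z||k|\,\|\phi\|_0,\\
|P_t\phi(x+z)-P_t\phi(x)-I(x,z)|\le2\Gamma(t)^2|z|^2\|\phi\|_0 .
\end{gather*}
Each of these inequalities bounds the norm of a signed measure, so both extend to $\phi\in B_b(H)$. This proves (c), \eqref{bismut}, and \eqref{grad} with $\theta=1$. The other values of $\theta$ follow by interpolation. The last assertion follows from \eqref{equiv}.
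\end{proof}

Wang and Wang \cite[Section 1]{WW1} proved the strong Feller property for a class of non-cylindrical jump noises, and suggested that no uniform gradient bound holds for them in infinite dimensions. Theorem \ref{OU} shows that the two properties cannot be separated for stable noise of index $\alpha\ge1$.

\subsection{A substitute for Girsanov's theorem}

We now allow the translation to be random and adapted. The choice $v_s=e^{(t-s)A}f_s$ in the next theorem gives $Y=X_t^{x,f}$, and hence \eqref{i4}. The proof is a supermartingale argument in the spirit of the approach to Gaussian isoperimetry in \cite{BM}.

\begin{theorem}\label{Gir}
Let $x\in H$, and let $v$ be an $H$-valued predictable process with $\int_0^t|v_s|\,ds<\infty$ almost surely. Put
\[
Y=e^{tA}x+Z_{A,t}+\int_0^tv_s\,ds,\qquad L=\int_0^t|v_s|_{\mu_{t-s}}\,ds .
\]
\begin{enumerate}[(i)]
\item If $L\le\Lambda$ almost surely for a constant $\Lambda$, then $\dd(\Law(Y),P_t(x,\cdot))\le4\Lambda$. In particular, the two measures are equivalent.
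\item If $L<\infty$ almost surely, then $\Law(Y)\ll P_t(x,\cdot)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\lambda_s=|v_s|_{\mu_{t-s}}$. Switch $v$ off when $\int_0^s(|v_r|+\lambda_r)dr$ reaches $n$. The resulting variable equals $Y$ with probability tending to one as $n\to\infty$. So it suffices to prove (i), and we may assume that $\int_0^t|v_s|\,ds$ is bounded.

Extend $\Psi$ to $p>1$ by $\Psi(p)=1+(1-1/\alpha)(p-1)$. Since $\alpha\ge1$, the function $\Psi$ is positive, concave and $C^1$ on $(0,\infty)$, and $\vartheta(p)=\int_p^1dq/\Psi(q)$ is a decreasing bijection of $(0,\infty)$ onto $\R$. Let
\[
\Theta_r(p)=\vartheta^{-1}(\vartheta(p)-r),\quad r\in\R,\ p>0,
\]
be the flow of the equation $p'=\Psi(p)$. Then
\begin{equation}\label{flow}
\partial_r\Theta_r(p)=\Psi(p)\,\partial_p\Theta_r(p),\qquad\partial_p\Theta_r(p)=\exp\int_0^r\Psi'(\Theta_s(p))\,ds .
\end{equation}
As $\Psi'$ is nonincreasing, $\Theta_r$ is concave for $r\ge0$ and convex for $r\le0$.

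Fix $\phi\in C_b^{1,1}(H)$ with values in $[\varepsilon,1]$, $\varepsilon>0$. For $s\in[0,t]$ define
\begin{gather*}
U(s,y)=\int\phi(y+y')\,\mu_{t-s}(dy'),\qquad N_s=e^{(t-s)A}Z_{A,s},\\
y_s=e^{tA}x+\int_0^sv_\sigma\,d\sigma,\qquad r_s=4\Lambda-4\int_0^s\lambda_\sigma\,d\sigma\in[0,4\Lambda].
\end{gather*}
By \eqref{ibp} and \eqref{key}, whenever $\lambda_\sigma<\infty$,
\begin{equation}\label{pointwise}
|\langle DU(\sigma,y),v_\sigma\rangle|\le4\lambda_\sigma\Psi(U(\sigma,y))\quad\text{for all }y\in H .
\end{equation}
For $s<s'$, the increment $N_{s'}-N_s$ is independent of $\mathcal F_s$, and its law is the image of $\mu_{s'-s}$ under $e^{(t-s')A}$. Hence
\begin{equation}\label{mart}
U(s,y)=\E\,U(s',y+N_{s'}-N_s).
\end{equation}
The functions $U(s',\cdot)$ and $DU(s',\cdot)$ are bounded and Lipschitz, uniformly in $s'$. So \eqref{mart} shows that
\[
\eta(\delta)=\sup_{|s-s'|\le\delta}\big(\|U(s,\cdot)-U(s',\cdot)\|_0+\|DU(s,\cdot)-DU(s',\cdot)\|_0\big)\to0\quad\text{as }\delta\to0 .
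\]

Let $Q_s=\Theta_{r_s}(U(s,N_s+y_s))$. Take consecutive points $s<s'$ of a partition of $[0,t]$ with mesh $\delta$, and put
\[
q(\sigma)=\Theta_{r_\sigma}\big(U(s',N_{s'}+y_\sigma)\big),\quad\sigma\in[s,s'].
\]
Then $q(s')=Q_{s'}$. By Jensen's inequality and \eqref{mart}, $\E[q(s)\mid\mathcal F_s]\le Q_s$. The function $q$ is absolutely continuous, and \eqref{flow} gives
\[
q'(\sigma)=\partial_p\Theta_{r_\sigma}\cdot\Big[\langle DU(s',N_{s'}+y_\sigma),v_\sigma\rangle-4\lambda_\sigma\Psi\big(U(s',N_{s'}+y_\sigma)\big)\Big].
\]
If $U(s',\cdot)$ is replaced by $U(\sigma,\cdot)$, the bracket is nonpositive by \eqref{pointwise}. Moreover, $\Psi$ is Lipschitz on $[\varepsilon,1]$, and $\partial_p\Theta_r(p)$ is positive and bounded for $|r|\le4\Lambda$, $p\in[\varepsilon,1]$. Therefore $q'(\sigma)\le C\eta(\delta)(|v_\sigma|+\lambda_\sigma)$, with $C$ independent of the partition.

Summing over the partition and letting $\delta\to0$, we find $\E Q_t\le Q_0$. Since $r_t\ge0$, we have $Q_t\ge\phi(Y)$. Thus
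\[
\E\phi(Y)\le\Theta_{4\Lambda}(P_t\phi(x)).
\]
Now repeat the argument with $-r_s$ in place of $r_s$. Convexity replaces concavity, the other half of \eqref{pointwise} is used, and all the inequalities are reversed. This gives $\E\phi(Y)\ge\Theta_{-4\Lambda}(P_t\phi(x))$. Hence $|\vartheta(\E\phi(Y))-\vartheta(P_t\phi(x))|\le4\Lambda$, and approximation of indicators proves (i).
\end{proof}

\begin{corollary}\label{harnack}
Let $\alpha>1$, $\Gamma(t)<\infty$ and $\int_0^t\Gamma(s)\,ds<\infty$. Let $x,y\in H$, let $f,f'$ be drifts bounded by $R$, and put
\[
\Lambda=4\Gamma(t)|x-y|+8R\int_0^t\Gamma(s)\,ds .
\]
Then the laws of $X_t^{x,f}$ and $X_t^{y,f'}$ are equivalent to $\mu_t$. For $p>1$, $q=p/(p-1)$ and nonnegative $\phi\in B_b(H)$,
\[
\big(\E\phi(X_t^{y,f'})\big)^p\le\E\phi^p(X_t^{x,f})\,\exp\big\{C_\alpha(p-1)\big(q\Lambda+(q\Lambda)^{\alpha'}\big)\big\}.
\]
\end{corollary}

\begin{proof}
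By Theorems \ref{CM} and \ref{Gir}, both laws are at finite $\dd$-distance from $\mu_t$, and at distance at most $\Lambda$ from each other. Apply Lemma \ref{close} and H\"older's inequality.
\end{proof}

The corollary applies, in particular, to the semilinear and controlled equations of \cite{BGPZ}, where $\mu_t$ is an explicit product of stable laws.

\section{The Control Problem and mild solutions of the HJB equation}

Fix $T>0$ and let $M_A=\sup_{t\le T}\|e^{tA}\|$. In this section we work under the following assumption.

\begin{hypothesis}\label{smooth}
Hypothesis \ref{noise} holds with $\alpha\in(1,2)$. There are $C_0>0$ and $\gamma\in(0,1)$ such that $\Gamma(t)\le C_0t^{-\gamma}$ for $t\in(0,T]$.
\end{hypothesis}

By Theorem \ref{OU}, the bound on $\Gamma$ is equivalent to the gradient estimate of order $t^{-\gamma}$ used in \cite{BGPZ}. By \eqref{tv}, it is also equivalent to a condition that involves no derivatives: for some $\varepsilon>0$, the measure $P_t(x,\cdot)\wedge P_t(y,\cdot)$ has mass at least $\varepsilon$ whenever $t\in(0,T]$ and $|x-y|\le\varepsilon t^\gamma$.

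Let $F\colon H\to H$ and $g\colon H\to\R$ be bounded and Borel, and let $h\in UC_b(H)$. A pair $(X,a)$ of predictable processes is \emph{admissible} at $(t,x)$ if $\E\int_t^T|a_s|^2ds<\infty$ and, for $s\in[t,T]$,
\[
X_s=e^{(s-t)A}x+\int_t^se^{(s-r)A}(F(X_r)+a_r)\,dr+Z_{A,s}-e^{(s-t)A}Z_{A,t}.
\]
We write $J(t,x,a)$ for its cost \eqref{i2}, and $V(t,x)$ for the infimum over all admissible pairs on the given stochastic basis. If $F$ is Lipschitz, every control $a$ determines $X$, and $V$ is the usual value function.

As in \cite{BGPZ}, let $C^1_{1/2}(H)$ be the space of bounded continuous functions $u$ on $[0,T]\times H$ such that $u(t)=u(t,\cdot)\in C_b^1(H)$ for $t>0$ and $\sup_{t>0}t^{1/2}\|Du(t)\|_0<\infty$. Before the theorem we prove two lemmas. The first takes the place of It\^o's formula.

\begin{lemma}\label{dynkin}
Let $w_0\in C_b^1(H)$, let $\psi\colon[0,T]\times H\to\R$ be bounded and Borel, and put $w(t)=P_tw_0+\int_0^tP_{t-s}\psi(s)\,ds$. Then $w$ is continuous, $w(t)\in C_b^1(H)$, and $Dw$ is bounded. If $t\le T$, $f$ is a drift with $\E\int_0^t|f_s|\,ds<\infty$ and $X=X^{x,f}$, then
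\begin{equation}\label{dyn}
w(t,x)=\E\bigg[w_0(X_t)+\int_0^t\big(\psi(t-s,X_s)-\langle Dw(t-s,X_s),f_s\rangle\big)ds\bigg].
\end{equation}
\end{lemma}

\begin{proof}
We have $\|DP_tw_0\|_0\le M_A\|Dw_0\|_0$. For $\phi\in B_b(H)$, the identity $P_t\phi=P_{t-\delta}P_\delta\phi$ shows that $P_t\phi(x)$ is jointly continuous for $t>0$. The regularity of $w$ now follows from \eqref{grad} and dominated convergence.

Fix $s\in(0,t]$ and $\phi\in C_b^1(H)$. For $r\in[0,s]$ let
\[
W_r=e^{sA}x+Z_{A,s}+\int_0^re^{(s-\sigma)A}f_\sigma\,d\sigma=e^{(s-r)A}X_r+\big(Z_{A,s}-e^{(s-r)A}Z_{A,r}\big).
\]
This path is absolutely continuous, and $W_s=X_s$. Apply the chain rule to $\phi(W_r)$ and condition the integrand on $\mathcal F_r$. We obtain
\begin{equation}\label{duh}
\E\phi(X_s)=P_s\phi(x)+\E\int_0^s\langle DP_{s-r}\phi(X_r),f_r\rangle\,dr .
\end{equation}
For almost every $s$ we have $\E\int_0^s(s-r)^{-\gamma}|f_r|\,dr<\infty$. For such $s$, both sides of \eqref{duh} are continuous under bounded pointwise convergence of $\phi$, by \eqref{bismut} and \eqref{grad}. So \eqref{duh} holds for all $\phi\in B_b(H)$ by the monotone class theorem.

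Take $\phi=\psi(t-s)$ in \eqref{duh} and integrate in $s$. Add \eqref{duh} with $s=t$ and $\phi=w_0$. Since $w(t-r)=P_{t-r}w_0+\int_r^tP_{s-r}\psi(t-s)\,ds$, Fubini's theorem gives \eqref{dyn}.
\end{proof}

The second lemma shows that a bounded Borel feedback can be followed approximately on the given stochastic basis. This is where Theorem \ref{Gir} is used.

\begin{lemma}\label{feedback}
Let $t\le T$, $x\in H$, and let $\Phi\colon[0,t]\times H\to H$ be bounded and Borel. There are drifts $f^n$ with $|f^n_s|\le\|\Phi(s,\cdot)\|_0$ and
\[
\lim_{n\to\infty}\E\int_0^t|f_s^n-\Phi(s,X_s^{x,f^n})|^2ds=0 .
\]
\end{lemma}

\begin{proof}
Define, successively on intervals of length $1/n$,
\[
f_s^n=\Phi(s,Y_s^n),\qquad Y_s^n=e^{sA}x+\int_0^{(s-1/n)^+}e^{(s-r)A}f_r^n\,dr+Z_{A,s}.
\]
With $X^n=X^{x,f^n}$, we have $|X_s^n-Y_s^n|\le M_A\|\Phi\|_0/n$.

Fix $s>0$ and $\delta>0$. By Theorem \ref{Gir}, the laws of $X^n_s$ and $Y^n_s$ lie within $\dd$-distance $4\|\Phi\|_0\int_0^T\Gamma(r)\,dr$ of $P_s(x,\cdot)$. Since $\vartheta(0)=\infty$, they are absolutely continuous with respect to $P_s(x,\cdot)$, uniformly in $n$. Lusin's theorem then provides a compact set $K$ such that the restriction of $\Phi(s,\cdot)$ to $K$ is continuous and
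\[
\PP(X_s^n\notin K)+\PP(Y_s^n\notin K)<\delta\quad\text{for all }n .
\]
Hence $\Phi(s,X_s^n)-\Phi(s,Y_s^n)\to0$ in probability. We conclude by dominated convergence.
\end{proof}

\begin{theorem}\label{HJB}
Assume Hypothesis \ref{smooth}. Let $F,g$ be bounded and Borel, and $h\in UC_b(H)$. Equation \eqref{hjb} has exactly one solution $u\in C^1_{1/2}(H)$ such that $\|u(t)-P_th\|_0\to0$ as $t\to0$. If $\theta\in(0,1)$ and $\gamma(1+\theta)<1$, then
\begin{equation}\label{est}
\|Du(t)\|_0\le Ct^{-1/2},\qquad[Du(t)]_\theta\le Ct^{-\gamma(1+\theta)},\quad t\in(0,T].
\end{equation}
The constant $C$ depends only on $\theta,\gamma,C_0,M_A,T$ and on $\|F\|_0,\|g\|_0,\|h\|_0$. For every admissible pair,
\begin{equation}\label{fund}
J(t,x,a)=u(T-t,x)+\frac12\,\E\int_t^T|a_s+Du(T-s,X_s)|^2ds .
\end{equation}
Moreover, $V(t,x)=u(T-t,x)$.
\end{theorem}

\begin{proof}
\emph{Step 1: maximum principle and uniqueness.} Suppose that, in Lemma \ref{dynkin}, $\psi=\langle\Phi,Dw\rangle+c$ with $\Phi$ and $c$ bounded and Borel. Use \eqref{dyn} with the drifts that Lemma \ref{feedback} provides for $\Phi(t-s,\cdot)$. In the limit we get
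\[
\|w(t)\|_0\le\|w_0\|_0+t\|c\|_0 .
\]
By the semigroup property, a solution $u\in C^1_{1/2}(H)$ satisfies
\begin{equation}\label{restart}
u(t)=P_{t-\varepsilon}u(\varepsilon)+\int_\varepsilon^tP_{t-s}\Ham(\cdot,Du(s))\,ds,\quad0<\varepsilon\le t .
\end{equation}
Here Tonelli's theorem is used for the quadratic term. We apply the maximum principle to $u$ with $\Phi=F-\frac12Du$ and $c=g$. We also apply it to the difference of two solutions $u_1,u_2$, possibly with different data $h$, with $\Phi=F-\frac12(Du_1+Du_2)$ and $c=0$. This gives
\begin{equation}\label{max}
\|u(t)\|_0\le\|u(\varepsilon)\|_0+T\|g\|_0,\qquad\|u_1(t)-u_2(t)\|_0\le\|u_1(\varepsilon)-u_2(\varepsilon)\|_0 .
\end{equation}
Letting $\varepsilon\to0$ proves uniqueness.

\smallskip
\emph{Step 2: an a priori estimate.} Let $h\in C_b^1(H)$, and let $u$ be a solution with bounded gradient on $[0,T']$, $T'\le T$. By Step 1, $\|u\|_0\le\|h\|_0+T\|g\|_0$. We shall bound
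\[
M=\sup_{0<t\le T'}t^{1/2}\|Du(t)\|_0 .
\]
The constants $C$ depend only on the quantities listed in the statement.

Fix $t\in(0,T']$. For $s\in[t/2,t]$ we have $\|\Ham(\cdot,Du(s))\|_0\le C(1+M)^2/t$. So \eqref{restart} with $\varepsilon=t/2$ and \eqref{grad} give
\begin{equation}\label{holder}
[Du(t)]_\theta\le C(1+M)^2t^{-\gamma(1+\theta)}.
\end{equation}

Put $\ell(s,\cdot)=g+\langle F,Du(s)\rangle$. On $[t/2,t]$ we have $|\ell|\le K\coloneqq C(1+M)t^{-1/2}$. For $0<\tau\le t/2$, a bounded drift $f$ and $X=X^{x,f}$, Lemma \ref{dynkin} gives
\begin{multline*}
u(t,x)=\E\bigg[u(t-\tau,X_\tau)+\int_0^\tau\Big(\ell(t-s,X_s)+\frac12|f_s|^2\Big)ds\bigg]\\
-\frac12\,\E\int_0^\tau|f_s+Du(t-s,X_s)|^2ds .
\end{multline*}
By Lemma \ref{feedback}, we can choose $f$ so that the last term is arbitrarily small.

We now use the comparison that proves semiconcavity in deterministic control (see \cite{CS}). From the points $x\pm z$, take the drifts $f_s\mp\tau^{-1}e^{sA}z$. The corresponding states are $X_s\pm(1-s/\tau)e^{sA}z$, and they equal $X_\tau$ at time $\tau$. Write the last formula for $x\pm z$ and drop its final term. When the two inequalities are added, the cross terms in the squared drifts cancel. We obtain
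\[
u(t,x+z)+u(t,x-z)-2u(t,x)\le M_A^2\frac{|z|^2}\tau+4K\tau .
\]
The choice $\tau=\min\{t/2,|z|/\sqrt K\}$ gives, for all $x,z\in H$,
\begin{equation}\label{zyg}
u(t,x+z)+u(t,x-z)-2u(t,x)\le C\Big(\frac{|z|^2}t+\sqrt K\,|z|\Big).
\end{equation}

Fix $x$ and an integer $n\ge1$. Take $z$ with $|z|=2^{-n}\sqrt t$ and $\langle Du(t,x),z\rangle=-|Du(t,x)||z|$, and set
\[
D_j=\frac{u(t,x+2^jz)-u(t,x)}{2^j|z|},\quad0\le j\le n .
\]
Apply \eqref{zyg} at the point $x+2^jz$ with increment $2^jz$. It gives $D_{j+1}-D_j\le C(2^j|z|/t+\sqrt K)$. Also $|D_n|\le Ct^{-1/2}$ and $D_0\le-|Du(t,x)|+[Du(t)]_\theta|z|^\theta$. Summing over $j$ and using \eqref{holder},
\[
t^{1/2}|Du(t,x)|\le C+Cn\,t^{1/4}\sqrt{1+M}+C(1+M)^2t^{-1/2}2^{-n\theta}.
\]
Let $n$ be the least positive integer with $2^{n\theta}\ge(1+M)^2t^{-1/2}$. Then $n\,t^{1/4}\le C\log(2+M)$. Taking the supremum over $x$ and $t$, we arrive at
\[
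M\le C+C\sqrt{1+M}\,\log(2+M).
\]
Since $M$ is finite, $M\le C$. Together with \eqref{holder}, this proves \eqref{est} on $(0,T']$.

\smallskip
\emph{Step 3: existence.} First let $h\in C_b^1(H)$. Consider the map
\[
p\longmapsto DP_th+\int_0^tDP_{t-s}\Ham(\cdot,p(s,\cdot))\,ds
\]
on the Borel functions $p\colon[0,\tau]\times H\to H$ bounded by $M_A\|Dh\|_0+1$. On bounded sets of $p$, the Hamiltonian is bounded and Lipschitz in $p$, uniformly in its first argument. By \eqref{grad}, the map is a contraction of this set into itself for some $\tau>0$, which depends on $h$ only through an upper bound for $\|Dh\|_0$. Its fixed point is the gradient of a solution on $[0,\tau]$. By Step 2, the construction can be restarted with time steps bounded away from zero. So the solution exists on $[0,T]$, and its gradient is bounded.

A general $h\in UC_b(H)$ is a uniform limit of functions $h_n\in C_b^{1,1}(H)$, by \cite{LL}. The corresponding solutions $u_n$ converge uniformly to a function $u$, by \eqref{max}. They satisfy \eqref{est} uniformly in $n$. By interpolation, $Du_n$ converges uniformly on $[\varepsilon,T]\times H$ for every $\varepsilon>0$. Hence $u\in C^1_{1/2}(H)$, and $u$ satisfies \eqref{est} and \eqref{restart}. Moreover,
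\[
\limsup_{t\to0}\|u(t)-P_th\|_0\le2\|h_n-h\|_0\quad\text{for all }n,
\]
so this upper limit is zero. Letting $\varepsilon\to0$ in \eqref{restart} gives \eqref{hjb}. The integral of the quadratic term converges by monotonicity, and its limit is finite because all the other terms converge.

\smallskip
\emph{Step 4: verification.} After a shift of time we may take $t=0$. Let $(X,a)$ be admissible and $f=F(X)+a$. By \eqref{restart} and Lemma \ref{dynkin},
\begin{multline}\label{ver}
u(T,x)+\frac12\,\E\int_0^{T-\varepsilon}|a_s+Du(T-s,X_s)|^2ds\\
=\E\bigg[u(\varepsilon,X_{T-\varepsilon})+\int_0^{T-\varepsilon}\Big(g(X_s)+\frac12|a_s|^2\Big)ds\bigg].
\end{multline}
We know that $\|u(\varepsilon)-P_\varepsilon h\|_0\to0$. By Hypothesis \ref{noise},
\begin{equation}\label{end}
\E P_\varepsilon h(X_{T-\varepsilon})=\E\,h\bigg(X_T-\int_{T-\varepsilon}^Te^{(T-r)A}f_r\,dr\bigg),
\end{equation}
which tends to $\E h(X_T)$. Letting $\varepsilon\to0$ in \eqref{ver} proves \eqref{fund}. In particular, $V(0,x)\ge u(T,x)$.

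For the converse, fix $\varepsilon>0$. Apply Lemma \ref{feedback} with $\Phi(s,\cdot)=F-Du(T-s)$ for $s\le T-\varepsilon$, and $\Phi(s,\cdot)=F$ afterwards. With $X^n=X^{x,f^n}$ and $a^n=f^n-F(X^n)$, the pairs $(X^n,a^n)$ are admissible, and
\[
\E\int_0^{T-\varepsilon}|a^n_s+Du(T-s,X^n_s)|^2ds+\E\int_{T-\varepsilon}^T|a^n_s|^2ds\to0 .
\]
Also $|f_s^n|\le\|F\|_0$ for $s>T-\varepsilon$. Let $\omega$ be the modulus of continuity of $h$. From \eqref{ver} and \eqref{end},
\[
\limsup_{n\to\infty}J(0,x,a^n)\le u(T,x)+\varepsilon\|g\|_0+\|u(\varepsilon)-P_\varepsilon h\|_0+\omega(M_A\|F\|_0\,\varepsilon).
\]
Letting $\varepsilon\to0$ gives $V(0,x)\le u(T,x)$.
\end{proof}

Formula \eqref{fund} is the counterpart, for unconstrained controls, of the fundamental formula announced in \cite{BGPZ}. It shows that an admissible pair is optimal if and only if $a_s=-Du(T-s,X_s)$ for almost every $(s,\omega)$. We do not assert that such a pair exists on the given stochastic basis.

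\end{document}
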